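\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{The Price of Memoryless Prediction with Expert Advice in Games with Unbounded Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study experts algorithms whose probabilities are an arbitrary function of the time and of the current cumulative gains. V'yugin's algorithm for unbounded gains is of this kind, and its guarantee trades performance in bounded games against performance in games with large steps. We prove that this trade-off is unavoidable for the whole class. For two experts, its constant can be improved by a factor of 16 and no more. For many experts, we find the asymptotically exact trade-off curve. Exponential weights attain it above a critical performance level $0.406\ldots$, and below this level the curve is linear. We also show that an algorithm of this class which matches the best expert in all bounded games earns a vanishing share of the best gain in some game of zero deviation.
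\end{abstract}

\section{Introduction}\label{intro}

In prediction with expert advice, Learner repeatedly chooses one of $N$ experts at random and collects the gain of the chosen expert. When the gains are nonnegative and have no bound known in advance, a natural measure of success is Learner's {\it share}: the ratio of its expected cumulative gain to the cumulative gain of the best expert.

Many classical algorithms look only at the time and at the current cumulative gains. We call such algorithms {\it memoryless}. Examples are the perturbed leader of Hannan~\cite{Han57} and of Kalai and Vempala~\cite{KaV05}, and exponential weights~\cite{FrS97}, with any learning rate computed from these data.

V'yugin~\cite{Vyu08} studied memoryless algorithms for two experts with unbounded gains. He defined the {\it deviation} of a game as the upper limit of the ratio of the largest one-step gain to the best cumulative gain. His perturbed leader has a parameter $\mu$. Its guaranteed share is $1-\mu$ in bounded games and $(1-\mu)(1-\delta)$ in games of deviation at most $d$, provided that
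\begin{equation}\label{source}
\mu\delta\ge 2d .
\end{equation}
He also showed that a share close to 1 in bounded games forces a share close to 0, at infinitely many steps, in some game with very large jumps. His later algorithm~\cite{Vyu11} is asymptotically consistent if a bound on the relative size of the steps, tending to zero, is supplied in advance.

Algorithms which record more of the history are not subject to (\ref{source}); see~\cite{CMS07,REGK14}. For example, AdaHedge~\cite{REGK14} stores one additional real number, and its regret bound gives the share $1-2\sqrt{d\ln N}-O(d\ln N)$ for all $d\ge0$ simultaneously. This leaves open whether (\ref{source}) is a feature of one particular algorithm or of the whole memoryless class.

In this paper we show that it is a feature of the class, and we find its sharp form. Let $\mu_N(d,r)$ be the least share that a memoryless algorithm must give up in bounded games in order to secure the share $r$ in all games of deviation at most $d$. For two experts and $d\to0$ we prove in Sections~\ref{two} and~\ref{alg} that
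$$
\mu_2(d,r)\sim\frac{rd}{2}\quad\Bigl(r\le\frac12\Bigr),\qquad
\mu_2(d,1-\delta)\sim\frac{d}{8\delta}\quad\Bigl(\delta=\frac12,\frac14,\frac16,\dots\Bigr).
$$
Thus, for small $d$, the best constant in place of 2 in (\ref{source}) is $1/8$. Our main result, proved in Section~\ref{many}, is that as $N\to\infty$ and $d\ln N\to0$,
$$
\frac{\mu_N(d,r)}{d\ln N}\to
\begin{cases}
1/\kappa,\ \mbox{ where } \kappa/(e^\kappa-1)=r, & \mbox{if } r\ge 0.406\ldots,\\
r/0.647\ldots & \mbox{if } r\le 0.406\ldots
\end{cases}
$$
The lower bounds assume no continuity, monotonicity, symmetry or computability of the algorithm.

The closest lower bounds known to us concern bounded gains. Even-Dar et al.~\cite{EKMW08} considered two experts and weights which depend on the difference of the cumulative gains. They proved that the product of the regrets to the best expert and to the average is $\Omega(T)$; see also Kapralov and Panigrahy~\cite{KaP11}. Gravin et al.~\cite{GPS17} proved sharp regret lower bounds for families of exponential weights algorithms. These papers combine sequences in which one expert runs ahead with sequences in which the experts take turns, and our proof for two experts borrows this idea. For many experts we use a different construction. It consists of two families of random games, one with large steps and one with unit steps, which show the algorithm the same distributions of cumulative gains.

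\section{Memoryless learning in games of two experts}\label{two}

We give the definitions and two lemmas for any $N\ge2$, in the notation of~\cite{Vyu08}. A game $G$ is a sequence of vectors $s_t=(s^1_t,\dots,s^N_t)$ of nonnegative one-step gains. Put $s_{1:t}=s_1+\dots+s_t$ and $v_t=\max s_{1:t}$, where $\max x$ and $\min x$ denote the largest and the smallest coordinate of a vector $x$. All games are assumed to be non-degenerate, which means that $v_t\to\infty$. The deviation is
$$
{\rm Dev}(G)=\limsup_{t\to\infty}\frac{\max s_t}{v_t}.
$$
A game is {\it bounded} if $\max s_t\le1$ for all $t$. Bounded games have deviation zero.

A {\it memoryless algorithm} is any function $f(t,x)$ whose values are probability vectors in $\mathbb R^N$. It is used as follows.

\medskip
\noindent FOR $t=1,2,\dots$

Follow Expert $i$ with probability $f_i(t,s_{1:t-1})$.

Observe $s_t$ and collect the expected gain $l_t=\sum_i f_i(t,s_{1:t-1})s^i_t$.

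\noindent ENDFOR
\medskip

Put $l_{1:T}=l_1+\dots+l_T$. The share of $f$ in $G$ is $\liminf_{T\to\infty} l_{1:T}/v_T$. Let $\alpha(f)$ be the infimum of the share over bounded games, and let $\beta_d(f)$ be its infimum over games with ${\rm Dev}(G)\le d$. For $0<d,r<1$ define
$$
\mu_N(d,r)=\inf\{1-\alpha(f):\ f\mbox{ is memoryless and }\beta_d(f)\ge r\}.
$$
Our lower bounds use only games in which at most one expert gains at each step, as in~\cite{Vyu08}. Our algorithms need no such restriction.

\begin{theorem}\label{th-two}
Let $N=2$. For every memoryless algorithm $f$, every $0<d<1$ and every integer $m\ge1$,
$$
2(1+\sqrt d)\,(1-\alpha(f))\ge d\Bigl(m-m^2\bigl(1-\beta_d(f)+8m\sqrt d\bigr)\Bigr).
$$
\end{theorem}

We first describe games as lattice paths. A {\it $b$-path} is a sequence of points of $\mathbb Z_+^N$ in which each move increases one coordinate by an integer between 1 and $b$. Put
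$$
F(x)=f(x_1+\dots+x_N+1,\,x).
$$
The {\it gain} of a move which starts at $x$ and increases coordinate $i$ by $k$ is $kF_i(x)$. The gain of a path is the sum of the gains of its moves.

An infinite path from the origin defines a game: a move of size $k$ is played as one step with gain $k$, followed by $k-1$ steps with zero gains. The move from $x$ is then played at step $x_1+\dots+x_N+1$. Hence the expected gain of $f$ equals the gain of the path.

\begin{lemma}\label{transfer}
Let $x\le y$ coordinatewise, and let $n=\max(y-x)$. Some $1$-path from $x$ to $y$ has gain at most $n+N\sqrt n$.
\end{lemma}
{\it Proof}. Draw $Nn$ independent uniform indices. When $i$ is drawn, increase coordinate $i$ by one, unless it already equals $y_i$. Since $\sum_iF_i=1$, each draw has expected gain at most $1/N$. The number of draws of a given index has mean $n$ and variance at most $n$. So the expected remaining distance to $y$ is at most $\sqrt n$ in each coordinate. Finish the path in any order, with gain at most 1 per move. The expected total gain is at most $n+N\sqrt n$. $\triangle$

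\medskip
Let ${\bf 1}=(1,\dots,1)$. Joining the points $2^k{\bf 1}$ by such paths shows that $\alpha(f)\le1$.

Fix $0<d<1$ and $0<\eta\le1$. For an integer $V\ge1/d$ put
$$
b=\lfloor dV\rfloor,\qquad H=\lceil\eta V\rceil,\qquad Q=\{V,\dots,V+H\}^N .
$$
Let $g(V)H$ be the least gain of a $b$-path from $V{\bf 1}$ to $(V+H){\bf 1}$, and put $\bar g=\limsup_{V\to\infty}g(V)$. By Lemma~\ref{transfer}, $\bar g\le1$.

\begin{lemma}\label{cube}
{\rm (i)} We have $\beta_d(f)\le\bar g$.

{\rm (ii)} Every $b$-path in $Q$ from $x$ to $y$ has gain at least
$$
g(V)H-(\max x-V)-(V+H-\min y)-2N\sqrt H .
$$

{\rm (iii)} Let $\mu>1-\alpha(f)$. For all sufficiently large $V$, every $1$-path in $Q$ from $x$ to $y$ has gain at least $\max y-\max x-M$, where
$$
M=\mu(V+H)+N\sqrt H .
$$
\end{lemma}
{\it Proof}. (i) Let $V_0\ge1/d$ and $V_{k+1}=V_k+\lceil\eta V_k\rceil$. Go from the origin to $V_0{\bf 1}$, and then join the points $V_k{\bf 1}$ by the paths which attain $g(V_k)$. This game has deviation at most $d$. On arrival at $V_k{\bf 1}$ the gain is $O(1)+\sum_{j<k}g(V_j)(V_{j+1}-V_j)\le(\bar g+o(1))V_k$.

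(ii) Extend the path at both ends by Lemma~\ref{transfer} to a path from $V{\bf 1}$ to $(V+H){\bf 1}$.

(iii) We claim that for all large $V$, every $1$-path from $V{\bf 1}$ to any point $y$ has gain at least $(1-\mu)\max y-V$. Suppose that this fails for infinitely many $V$. We build an infinite $1$-path from the origin in stages. Let the part built before stage $k$ end at $z$ and have gain $w$. Choose a violating $V>\max z$ with $w+N\sqrt V\le V/k$. Go to $V{\bf 1}$ by Lemma~\ref{transfer}, and follow the violating path to its end $y$. The total gain is now at most $(1-\mu+1/k)\max y$. The resulting bounded game shows that $\alpha(f)\le1-\mu$, a contradiction.

To obtain (iii), apply the claim to the given path preceded by the path from $V{\bf 1}$ to $x$ of Lemma~\ref{transfer}, and use $\max y\le V+H$. $\triangle$

\medskip
\noindent{\it Proof of Theorem~\ref{th-two}}. We prove that for every $0<\eta\le1$,
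\begin{equation}\label{strong}
2(1+\eta)(1-\alpha(f))\ge d\Bigl(m-m^2\bigl(1-\bar g+8md/\eta\bigr)\Bigr).
\end{equation}
The theorem follows from Lemma~\ref{cube}(i) with $\eta=\sqrt d$. We may assume that $5md<\eta$, since otherwise the right-hand side is negative.

Let $\mu>1-\alpha(f)$ and let $V$ be large. Put $B=mb$, so that $B\le H/5$. Let $L$ be the largest multiple of $b$ not exceeding $H-2B$. Then $L\ge H-3B\ge2H/5$. Put $J=\{V+B,\dots,V+B+L-1\}$ and
$$
p(z)=\frac1L\sum_{n\in J}F_1(n+z,n),\qquad |z|\le B .
$$

{\it Large steps}. Let $-B\le z\le B-b$, and let $n$ be one of the first $b$ elements of $J$. Starting from $(n+z,n)$, give $b$ to Expert 1 and then $b$ to Expert 2, and do this $L/b$ times. This path lies in $Q$. Its ends satisfy $\max x-V\le2B$ and $V+H-\min y\le3B$. Its gain, averaged over the $b$ choices of $n$, is $L(p(z)+1-p(z+b))$. By Lemma~\ref{cube}(ii) this number is at least $g(V)H-5B-4\sqrt H$. Since it is nonnegative and $L\le H$, we obtain
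\begin{equation}\label{slope}
p(z+b)-p(z)\le\Delta,\qquad\mbox{where }\ \Delta=1-g(V)+\frac{5md}{\eta}+\frac4{\sqrt H}.
\end{equation}

{\it Unit steps}. For $n\in J$ apply Lemma~\ref{cube}(iii) to the straight $1$-paths from $(n,n)$ to $(n+B,n)$ and to $(n,n+B+1)$. This gives
$$
\sum_{z=0}^{B-1}\bigl(1-F_1(n+z,n)\bigr)\le M,\qquad \sum_{z=1}^{B}F_1(n,n+z)\le M .
$$
For $1\le z\le B$, a shift of the summation index shows that $p(-z)$ exceeds the average of $F_1(n,n+z)$ over $J$ by at most $B/L$. Therefore
\begin{equation}\label{area}
\sum_{z=0}^{B-1}(1-p(z))+\sum_{z=1}^Bp(-z)\le2M+\frac{B^2}L\le 2M+\frac{3bm^2d}{\eta}.
\end{equation}

For $0\le j<b$ and $0\le k<m$, inequality (\ref{slope}) gives
$$
1-p(j+kb)+p(j-(k+1)b)\ge1-(2k+1)\Delta .
$$
Summing over $j$ and $k$, we see that the left-hand side of (\ref{area}) is at least $b(m-m^2\Delta)$. Divide by $V$ and let $V\to\infty$ along a sequence with $g(V)\to\bar g$. Then let $\mu$ decrease to $1-\alpha(f)$. This proves (\ref{strong}). $\triangle$

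\medskip
The game in Theorem 1 of~\cite{Vyu08} uses jumps which dominate the whole past. Against a memoryless algorithm which matches the best expert in bounded games, jumps of vanishing relative size are enough, and the failure occurs at all large times.

\begin{corollary}\label{zero}
Let $N\ge2$, and let $f$ be memoryless with $\alpha(f)=1$. Then there is a game $G$ with ${\rm Dev}(G)=0$ in which $l_{1:T}/v_T\to0$.
\end{corollary}
{\it Proof}. We may assume that $N=2$. Indeed, we can give zero gains to the other experts and transfer their probabilities to Expert 1, which can only increase the gain of the algorithm.

For $m=\eta=1$, inequality (\ref{strong}) gives $\bar g\le8d$ for every $d$. So there is a sequence $d_k\to0$ such that, for all large $k$, some $\lfloor d_k2^k\rfloor$-path from $2^k{\bf 1}$ to $2^{k+1}{\bf 1}$ has gain at most $9d_k2^k$. Joining these paths, after an arbitrary initial path, gives a game of deviation zero. During the $k$th path, $v_T\ge2^k$ and $l_{1:T}\le O(1)+\sum_{j\le k}9d_j2^j=o(2^k)$. $\triangle$

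\section{Asymptotically optimal memoryless algorithms}\label{alg}

We now give the algorithms which attain our lower bounds. Let $x$ be the vector of cumulative gains, let $v=\max x$, and let $0<\mu<1$. While $v=0$, each algorithm chooses an expert uniformly.

\medskip
{\bf Linear algorithm} ($N=2$). Follow Expert 1 with probability $\frac12+\frac{x_1-x_2}{8\mu v}$, truncated to $[0,1]$.

{\bf Exponential algorithm}. Follow Expert $i$ with probability proportional to $e^{\lambda x_i}$, where $\lambda=\lambda(v)$ is a learning rate.
\medskip

Both follow a perturbed leader. The first adds a uniform perturbation to $x_1-x_2$, and the second adds Gumbel perturbations to the $x_i$. The idea of making the perturbation proportional to $v$ is from~\cite{Vyu08}, and the analysis below is the standard potential argument; compare~\cite{FrS97,REGK14}. Put
$$
\varphi(\kappa)=\frac{\kappa}{e^\kappa-1},\qquad\varphi(0)=1 .
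$$
This function decreases from 1 to 0 on $[0,\infty)$.

\begin{theorem}\label{th-alg}
Let $0\le d<1$ and $d'=d/(1-d)$.

{\rm (i)} The linear algorithm has $\alpha\ge1-\mu$ and $\beta_d\ge1-\mu-d'/(8\mu)$.

{\rm (ii)} The exponential algorithm with $\lambda(v)=\ln N/(\mu v)$ has $\alpha\ge1-\mu$ and $\beta_d\ge(1-\mu)\,\varphi(d'\ln N/\mu)$.

{\rm (iii)} The exponential algorithm with $\lambda(v)=v^{-1/2}$ has $\alpha=1$.
\end{theorem}
{\it Proof}. Since $v_t\le v_{t-1}+\max s_t$, the condition ${\rm Dev}(G)\le d$ implies that $\limsup_t(\max s_t)/v_{t-1}\le d'$. The bounds on $\alpha$ in (i) and (ii) follow from the case $d=0$. All sums below start at the first $t$ with $v_{t-1}>0$.

(i) Put
$$
\Phi_v(x)=\frac{x_1+x_2}2+\max_{|q|\le1/2}\bigl(q(x_1-x_2)-4\mu vq^2\bigr).
$$
This function is non-increasing in $v$, and $\Phi_v(x)\ge\max x-\mu v$. Its gradient in $x$ is the probability vector of the algorithm. As a function of $x_1-x_2$, the second term has a derivative with Lipschitz constant $1/(8\mu v)$. Hence
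$$
\Phi_{v_t}(s_{1:t})-\Phi_{v_{t-1}}(s_{1:t-1})\le l_t+\frac{(s^1_t-s^2_t)^2}{16\mu v_{t-1}}
\le l_t+\frac{\max s_t}{v_{t-1}}\cdot\frac{s^1_t+s^2_t}{16\mu}.
$$
Summation gives $(1-\mu)v_T\le l_{1:T}+(d'/(8\mu)+o(1))v_T$.

(ii), (iii) Put $\Psi_\lambda(x)=\lambda^{-1}\ln(N^{-1}\sum_ie^{\lambda x_i})$. This function is at least $\max x-\lambda^{-1}\ln N$, and it is non-decreasing in $\lambda$ by the power mean inequality. Let $\lambda=\lambda(v_{t-1})$. By convexity, $e^{\lambda s^i_t}\le1+\lambda s^i_t/\varphi(\lambda\max s_t)$. Therefore
$$
\Psi_\lambda(s_{1:t})-\Psi_\lambda(s_{1:t-1})\le \frac{l_t}{\varphi(\lambda\max s_t)}.
$$
The learning rate does not increase with $t$, so summation gives
$$
v_T-\frac{\ln N}{\lambda(v_T)}\le O(1)+\sum_{t\le T}\frac{l_t}{\varphi(\lambda(v_{t-1})\max s_t)} .
$$
In (ii), the argument of $\varphi$ has upper limit at most $d'\ln N/\mu$. In (iii), it tends to zero in every bounded game. $\triangle$

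\medskip
Suppose that we use an algorithm $f$ with probability $\pi$ and the algorithm from (iii) with probability $1-\pi$. This mixture is memoryless, and it has $\alpha\ge\pi\alpha(f)+1-\pi$ and $\beta_d\ge\pi\beta_d(f)$. Hence
\begin{equation}\label{mix}
\mu_N(d,\pi r)\le\pi\,\mu_N(d,r),\qquad0<\pi\le1 .
\end{equation}

\begin{corollary}\label{cor-two}
Fix $0<r<1$ and put $\delta=1-r$. As $d\to0$,
$$
\max_{m=1,2,\dots}\frac{m-m^2\delta}2-o(1)\ \le\ \frac{\mu_2(d,r)}d\ \le\ o(1)+
\begin{cases}1/(8\delta)&\mbox{if }r\ge1/2,\\ r/2&\mbox{if }r\le1/2.\end{cases}
$$
The two limiting bounds coincide if $r\le1/2$ or if $1/(2\delta)$ is an integer. Their ratio never exceeds $9/8$, and it tends to $1$ as $\delta\to0$.
\end{corollary}
{\it Proof}. The lower bound follows from Theorem~\ref{th-two}. For $r\ge1/2$, use Theorem~\ref{th-alg}(i) with $\mu=(1+\epsilon)d/(8\delta)$, where $\epsilon>0$ is arbitrary. For $r<1/2$, apply (\ref{mix}) with $\pi=2r$ to the bound for $1/2$.

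If $r\le1/2$, the choice $m=1$ gives equality of the bounds. If $r\ge1/2$, the lower bound divided by the upper bound is $\max_m(1-(1-2m\delta)^2)$, and some $m$ satisfies $|1-2m\delta|\le\min\{\delta,1/3\}$. $\triangle$

\section{Games of many experts}\label{many}

Put $\psi(\kappa)=\kappa\varphi(\kappa)$. Its logarithmic derivative $\ell(\kappa)=2/\kappa-1/(1-e^{-\kappa})$ satisfies
$$
\ell(\kappa)<\frac1\kappa,\qquad
\ell'(\kappa)=-\frac2{\kappa^2}+\frac1{4\sinh^2(\kappa/2)}<-\frac1{\kappa^2}.
$$
Hence $\psi$ has a unique maximum point $\kappa_*$, and $\psi''=\psi\,(\ell^2+\ell')<0$ on $(0,\kappa_*]$. The number $\kappa_*=1.593\ldots$ is the positive root of $\kappa=2(1-e^{-\kappa})$. Put
$$
r_*=\varphi(\kappa_*)=0.406\ldots,\qquad c_*=\psi(\kappa_*)=0.647\ldots,
$$
$$
U(r)=\begin{cases}1/\varphi^{-1}(r)&\mbox{if }r\ge r_*,\\ r/c_*&\mbox{if }r\le r_*.\end{cases}
$$

\begin{theorem}\label{th-many}
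For every fixed $0<r<1$,
$$
\frac{\mu_N(d,r)}{d\ln N}\to U(r)\qquad\mbox{as }N\to\infty\mbox{ and }d\ln N\to0 .
$$
\end{theorem}
{\it Proof}. For $r\ge r_*$ the upper bound follows from Theorem~\ref{th-alg}(ii) with $\mu=(1+\epsilon)U(r)d\ln N$, where $\epsilon>0$ is arbitrary. For $r<r_*$ it then follows from (\ref{mix}) with $\pi=r/r_*$.

The idea of the lower bound is as follows. Measure gains in units of the large step, and suppose that the density of experts near some point decays like $e^{-\kappa y}$. Large steps can move the whole distribution forward at speed 1, while an expert near this point gains at the expected rate $\varphi(\kappa)$ only. In a second game we move the same expert by unit steps, at a rate of at most $1-\varphi(\kappa)$. A memoryless algorithm behaves identically in the two games. So if it earns at rate $r$ in the first game, it earns at rate at most $1-r$ in the second. We choose the distributions so that the leader of the second game advances faster than this.

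\medskip
{\it The distributions}. Put $\hat\psi(\kappa)=\psi(\min\{\kappa,\kappa_*\})$. This function is concave and continuously differentiable, $\hat\psi(0)=0$, and $\psi(\kappa)\le\hat\psi(\kappa)<\kappa$ for $\kappa>0$. Fix $0<\epsilon\le1/2$. On the interval $K=[\epsilon,1/\epsilon]$ define
$$
\Lambda(\kappa)=\kappa-\hat\psi(\kappa)+\epsilon^2\kappa^2 .
$$
Then
\begin{equation}\label{speed}
0<\Lambda(\kappa)/\kappa\le1-\varphi(\kappa)+\epsilon<2,\qquad\kappa\in K.
\end{equation}
For $\tau>0$ put
$$
\Omega_\tau(y)=\max_{\kappa\in K}\bigl(\kappa y-\tau\Lambda(\kappa)\bigr),\qquad
Y_\tau(\omega)=\min_{\kappa\in K}\frac{\omega+\tau\Lambda(\kappa)}{\kappa}.
$$
Thus $Y_\tau(\omega)\le y$ if and only if $\omega\le\Omega_\tau(y)$. The function $Y_\tau(\omega)$ is continuous and strictly increasing in $\tau$.

Since $\Lambda(\kappa)-\epsilon^2\kappa^2$ is convex, the maximum is attained at a unique point $\kappa_\tau(y)$. This point is a non-decreasing function of $y/\tau$ with Lipschitz constant $1/(2\epsilon^2)$. Consequently $\partial_y\Omega_\tau(y)=\kappa_\tau(y)$ and $\partial_\tau\Omega_\tau(y)=-\Lambda(\kappa_\tau(y))$.

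Let $\omega$ have the logistic density $\sigma(\omega)=e^{-\omega}(1+e^{-\omega})^{-2}$, and put
$$
p_\tau(y)=\kappa_\tau(y)\,\sigma(\Omega_\tau(y)),\qquad
j_\tau(y)=\Lambda(\kappa_\tau(y))\,\sigma(\Omega_\tau(y)).
$$
For fixed $\tau$, the function $p_\tau$ is the density of $Y_\tau(\omega)$. For fixed $y$, the function $\tau\mapsto j_\tau(y)$ is the density of the time at which $Y_\tau(\omega)$ passes through $y$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{rates}
There are numbers $\tau_0>0$ and $b_0$, depending only on $\epsilon$, such that for all $\tau\ge\tau_0$, all integers $b\ge b_0$ and all real $z$,
$$
p_\tau(z)+\frac1b\sum_{u=0}^{b-1}j_\tau\Bigl(z-\frac ub\Bigr)\le(1+4\epsilon)\int_{z-1}^zp_\tau(y)\,dy .
$$
\end{lemma}

{\it The leader}. Let $a+a'\kappa$ be the tangent line to $\hat\psi$ at $\kappa_0=\min\{\varphi^{-1}(r),\kappa_*\}$. It lies above $\hat\psi$, and $a>0$ because $\psi$ is strictly concave on $[0,\kappa_*]$. If $r\ge r_*$, then $r=\varphi(\kappa_0)=a/\kappa_0+a'$. If $r\le r_*$, then $a=c_*$ and $a'=0$. In both cases
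\begin{equation}\label{tangent}
(r-a')/a=U(r).
\end{equation}

Put $\tau_1=(1-\epsilon)(\ln N)/a$, and let $N$ be so large that $\tau_1>\tau_0$. Take independent logistic variables $\omega_1,\dots,\omega_N$ and write $Y^i_\tau=Y_\tau(\omega_i)$. Let $A$ be the event
$$
\max_i|\omega_i|\le2\ln N,\qquad\max_i\omega_i\ge(1-\epsilon)\ln N .
$$
Its complement has probability at most $2/N+(1+N^{\epsilon-1})^{-N}$, so $P(A)\to1$. On $A$ we have
\begin{equation}\label{leader}
\max_iY^i_{\tau_1}\ge(1-a')\tau_1,\qquad\max_iY^i_{\tau_0}\le2\epsilon\ln N+2\tau_0 .
\end{equation}
The first inequality follows from $\max_i\omega_i\ge a\tau_1$ and $\Lambda(\kappa)\ge(1-a')\kappa-a$. The second follows by taking $\kappa=1/\epsilon$ in the definition of $Y_{\tau_0}$. Also, by (\ref{speed}), on $A$ we have $|Y^i_\tau|\le R-1$ for all $i$ and all $\tau\le\tau_1$, where
$$
R=\frac{2\ln N}\epsilon+2\tau_1+1=O(\ln N).
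$$
Since $d\ln N\to0$, we may assume that $4dR<\epsilon r$.

\medskip
{\it Two families of paths}. Let $f$ be memoryless with $\beta_d(f)\ge r$, and let $\mu>1-\alpha(f)$. We use the notation of Lemma~\ref{cube} with $\eta=\epsilon$ and a large $V$. Extend $F$ to $\mathbb Z^N$ by the uniform probability vector outside $\mathbb Z^N_+$, so that paths in $\mathbb Z^N$ also have gains. Put
$$
h_0=V+bR,\qquad h_1=V+H-bR,\qquad L=h_1-h_0>0 .
$$
Let $\theta_1,\dots,\theta_N$ be uniform on $\{0,\dots,b-1\}$, independent of each other and of the $\omega_i$. For $\tau\in[\tau_0,\tau_1]$ and $h\in[h_0,h_1]$ define
\begin{align*}
X^i(\tau,h)&=\min\{x\in\mathbb Z:\ x\ge h+bY^i_\tau,\ \ x\equiv\theta_i\ ({\rm mod}\ b)\},\\
\tilde X^i(\tau,h)&=\lceil h+bY^i_\tau\rceil+\theta_i .
\end{align*}
Given $Y^i_\tau$, both variables are uniform on $\lceil h+bY^i_\tau\rceil+\{0,\dots,b-1\}$. Hence each of the vectors $X(\tau,h)$ and $\tilde X(\tau,h)$ has independent coordinates with the same law
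\begin{equation}\label{law}
\nu_{\tau,h}(x)=\frac1b\int_{z-1}^zp_\tau(y)\,dy,\qquad\mbox{where }z=\frac{x-h}b .
\end{equation}
We keep this meaning of $z$ below.

For fixed $\tau$ and increasing $h$, the vector $X$ traces a $b$-path; call its gain $W_\tau$. For fixed $h$ and increasing $\tau$, the vector $\tilde X$ traces a $1$-path; call its gain $\tilde W_h$. In each case, almost surely no two coordinates move simultaneously, since the coordinates are independent and their jump times have densities.

Let $\bar F_i(x;\tau,h)$ be the expectation of $F_i$ at a point whose $i$th coordinate is the integer $x$ and whose other coordinates are independent with law $\nu_{\tau,h}$. Since $\sum_iF_i=1$,
\begin{equation}\label{one}
\sum_i\sum_x\nu_{\tau,h}(x)\bar F_i(x;\tau,h)=1 .
\end{equation}

The coordinate $X^i$ moves from $x$ to $x+b$ at $h=x-bY^i_\tau$, provided that $x\equiv\theta_i$. This move has density $p_\tau(z)/b^2$ in $h$, and its gain is $bF_i$. By independence of the coordinates,
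$$
E(W_\tau)=\int_{h_0}^{h_1}\sum_i\sum_x\frac{p_\tau(z)}b\,\bar F_i(x;\tau,h)\,dh .
$$
The coordinate $\tilde X^i$ moves from $x$ to $x+1$ when $Y^i_\tau$ passes through $z-\theta_i/b$. Therefore
$$
E(\tilde W_h)=\int_{\tau_0}^{\tau_1}\sum_i\sum_x\frac1b\sum_{u=0}^{b-1}j_\tau\Bigl(z-\frac ub\Bigr)\bar F_i(x;\tau,h)\,d\tau .
$$
All terms are nonnegative, so we may change the order of integration. Lemma~\ref{rates}, (\ref{law}) and (\ref{one}) give
\begin{equation}\label{sum}
\frac1L\int_{\tau_0}^{\tau_1}E(W_\tau)\,d\tau+\frac1{bL}\int_{h_0}^{h_1}E(\tilde W_h)\,dh\le(1+4\epsilon)(\tau_1-\tau_0).
\end{equation}

\medskip
{\it Comparison with the guarantees of $f$}. On $A$, all coordinates of $X(\tau,h)$ and $\tilde X(\tau,h)$ are within $bR$ of $h$, so the paths lie in $Q$. By parts (ii) and (iii) of Lemma~\ref{cube} and by (\ref{leader}), on $A$ we have
\begin{align*}
W_\tau&\ge g(V)H-4bR-2N\sqrt H,\\
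\tilde W_h&\ge b\bigl((1-a')\tau_1-2\epsilon\ln N-2\tau_0-1\bigr)-\mu(V+H)-N\sqrt H .
\end{align*}
Outside $A$ both gains are nonnegative. Hence their expectations are at least $P(A)$ times these bounds.

Substitute this into (\ref{sum}). Keeping $N$ and $d$ fixed, let $V\to\infty$ along a sequence with $g(V)\to\bar g$. Then $b/V\to d$ and $H/V\to\epsilon$. Since $\bar g\ge r$ by Lemma~\ref{cube}(i) and $L\le H$, we obtain
\begin{align*}
\frac{(1+\epsilon)\mu}d\ \ge\ &(\tau_1-\tau_0)\Bigl(r-\frac{4dR}\epsilon\Bigr)+(1-a')\tau_1\\
&-2\epsilon\ln N-2\tau_0-1-\frac{(1+4\epsilon)\tau_1}{P(A)} .
\end{align*}
The right-hand side does not depend on $f$ or $\mu$, so we may replace $\mu$ by $\mu_N(d,r)$. Divide by $\ln N$, and let $N\to\infty$ and $d\ln N\to0$. Then $dR\to0$ and $P(A)\to1$, while $\tau_0$ is fixed. Hence
$$
(1+\epsilon)\liminf\frac{\mu_N(d,r)}{d\ln N}\ge(1-\epsilon)\,\frac{r-a'-4\epsilon}a-2\epsilon .
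$$
Letting $\epsilon\to0$ and using (\ref{tangent}) completes the proof. $\triangle$

\medskip
{\bf Remark}. We have not determined the exact asymptotics of $\mu_N(d,r)/d$ as $d\to0$ for a fixed $N\ge3$. For $N=2$, the gap of at most $9/8$ in Corollary~\ref{cor-two} remains for those $r>1/2$ which are not of the form $1-1/(2m)$.

\appendix

\section{Comparing the rates of large and unit steps}\label{app}

{\it Proof of Lemma~\ref{rates}}. Put $\kappa=\kappa_\tau(z)$, $q=\int_{z-1}^zp_\tau(y)\,dy$ and $\gamma=1/(2\epsilon^2\tau)$. We take $\tau_0$ so large that $\gamma<\epsilon$. For $y\in[z-1,z]$ we have $\kappa-\gamma\le\kappa_\tau(y)\le\kappa$. We first show that
\begin{equation}\label{first}
p_\tau(z)\le(\varphi(\kappa)+2\epsilon)\,q .
\end{equation}

Suppose that $\kappa=\epsilon$. Then $\kappa_\tau(y)=\epsilon$ on $[z-1,z]$. Since $|(\ln\sigma)'|\le1$, we get $p_\tau(z)\le e^\epsilon q$. Now (\ref{first}) follows from $e^\epsilon\le1+3\epsilon/2$ and $\varphi(\epsilon)\ge1-\epsilon/2$.

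Suppose that $\kappa>\epsilon$. The optimality of $\kappa$ gives $z\ge\tau\Lambda'(\kappa)\ge\tau\Lambda'(\epsilon)$. By the concavity of $\hat\psi$,
$$
\Omega_\tau(z)\ge\tau\bigl(\epsilon\Lambda'(\epsilon)-\Lambda(\epsilon)\bigr)
=\tau\bigl(\hat\psi(\epsilon)-\epsilon\hat\psi'(\epsilon)+\epsilon^4\bigr)\ge\tau\epsilon^4 .
$$
For $y\in[z-1,z]$ we therefore have $\Omega_\tau(y)\ge\tau\epsilon^4-1/\epsilon$. We also have $\Omega_\tau(z)-\Omega_\tau(y)\ge\kappa(z-y)-\gamma$. Hence
$$
\frac{p_\tau(y)}{p_\tau(z)}\ge\Bigl(1-\frac\gamma\epsilon\Bigr)e^{-\gamma}\bigl(1+e^{1/\epsilon-\tau\epsilon^4}\bigr)^{-2}e^{\kappa(z-y)}\ge e^{-\epsilon}e^{\kappa(z-y)}
$$
if $\tau_0$ is large enough in terms of $\epsilon$. Integration over $y$ gives $p_\tau(z)\le e^\epsilon\varphi(\kappa)q$, which implies (\ref{first}).

It remains to bound the sum. Since $\varphi$ is decreasing, (\ref{speed}) gives
$$
j_\tau(y)\le(1-\varphi(\kappa)+\epsilon)\,p_\tau(y),\qquad y\le z .
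$$
The function $\ln p_\tau$ has Lipschitz constant at most $(\gamma+1)/\epsilon\le2/\epsilon$. Comparing the Riemann sum with the integral, we obtain
$$
\frac1b\sum_{u=0}^{b-1}j_\tau\Bigl(z-\frac ub\Bigr)\le(1-\varphi(\kappa)+\epsilon)\,e^{2/(\epsilon b)}q\le(1-\varphi(\kappa)+2\epsilon)\,q
$$
if $b_0$ is large enough in terms of $\epsilon$. Adding this to (\ref{first}) proves the lemma. $\triangle$

\end{document}
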